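\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DS}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\oracle}{\mathcal{O}}
\newcommand{\OP}{\textsf{OPDisc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Oracle Efficient Private Optimization over Discrete Domains:\\
A Counterexample and a Short Corrected Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm \OP{} of Neel, Roth, Vietri and Wu minimizes a non-convex loss
over a discrete subset of $\R^d$ by solving one Gaussian-perturbed problem.
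Their main theorem asserts that it is $(\eps,\delta)$-differentially private.
We show that this theorem is false as stated: for every $\eps>0$ and
$\delta\in(0,1)$, it fails for parity losses on a hypercube of large enough
dimension. We then give a short, elementary proof of a corrected theorem.
Essentially, the term $\ln(1/\delta)$ in the noise variance must be increased
by the dimension or by the logarithm of the domain size, whichever is smaller.
The corrected noise level is tight up to a constant on the hypercube. We recover
the original privacy statement, with its constant, for sufficiently small
$\delta$, and the original accuracy statement in full. The same argument gives
pure differential privacy under a different noise distribution. Finally, we
show that no algorithm has both of the originally stated guarantees.
\end{abstract}

\section{Introduction}
Suppose that each of $n$ people holds a loss function on a finite set
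$\W\subset\R^d$, and that we wish to minimize the total loss subject to
differential privacy. The exponential mechanism \cite{MT07} does this
accurately, but it requires sampling from a distribution on $\W$, and often our
only practical tool is an optimizer, such as an integer program solver.
\emph{Objective perturbation} suits this situation, since it adds a random term
to the loss and calls the optimizer once.

Neel, Roth, Vietri and Wu \cite{NRVW20} proposed such an algorithm, \OP, for
arbitrary $G$-Lipschitz losses on a $\tau$-separated set of radius $D$. Write
$K=GD^2/\tau$. Their main theorem (Theorem~1 in the arXiv version, whose
numbering we use) asserts that \OP{} is $(\eps,\delta)$-differentially private
when its Gaussian noise has standard deviation
\begin{equation}\label{eq:old}
\sigma_0=\frac{7K}{\eps}\sqrt{\ln(1/\delta)}.
\end{equation}

\textbf{We do not prove this statement in its full generality, because it is
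false.} Theorem~\ref{thm:cube} gives a counterexample for every $\eps$ and
$\delta$. When $\eps=1$ and $\delta=10^{-6}$, dimension $150$ suffices. What we
prove (Theorem~\ref{thm:privacy}) is that the same algorithm, under the same
assumptions, is $(\eps,\delta)$-differentially private whenever
\begin{equation}\label{eq:new}
\sigma\ \ge\ \frac{6K}{\eps}\sqrt{\ln(N/\delta)+\eps},
\qquad\text{where } N=\min\{|\W|,\,3^{d+1}\}.
\end{equation}
The proof consists of one comparison of objective values, one translation of an
integral, and a tail bound.

The weakening cannot be avoided. On the hypercube, \eqref{eq:new} is within a
constant factor of the least private noise level whenever $\eps\le1$ and
$2^{-d}\le\delta\le\eps/2$. Changing the algorithm does not help either. For
fixed $K$, $\delta$ and failure probability, the error stated in \cite{NRVW20}
is $O(\sqrt d/(\eps n))$, while every private algorithm has error
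$\Omega(d/(\eps n))$ in the worst case (Theorem~\ref{thm:any}). The latter rate
is attained with one oracle call and $\delta=0$ (Theorem~\ref{thm:pure}). We do
not treat the second algorithm of \cite{NRVW20}, which is for continuous
domains.

\subsection{Related work}
Objective perturbation is due to Chaudhuri, Monteleoni and Sarwate
\cite{CMS11}, whose noise distribution we use in Theorem~\ref{thm:pure}. Kifer,
Smith and Thakurta \cite{KST12} introduced the Gaussian version, and their
calibration already has an additive $\eps$ under the square root. The algorithm
studied here, the normalization $\pi$, and the idea of shifting the noise in the
direction $\pi(w)$ of the output all belong to \cite{NRVW20}. Our
Lemma~\ref{lem:shift} streamlines their use of that idea. Output-dependent
shifts appear earlier in the work of Neel, Roth and Wu \cite{NRW19} and in the
analysis of Report-Noisy-Max \cite{DR14}.

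The closest later work is that of Block and Shetty \cite{BS25}, which follows
the anti-concentration approach of \cite{BBDSW24}. They derive privacy of
perturbed empirical risk minimization over separated function classes from a
stability lemma for minimizers of Gaussian processes. The Gaussian complexity
in their bounds plays the role of our $\sqrt{\ln N}$. We therefore claim no
novelty for the principle that noise growing with the complexity of the domain
suffices.

The error we identify has a precedent in the convex case. Redberg, Koskela and
Wang \cite{RKW23}, and independently Agarwal et al.\ \cite{AKST23}, observed
that the analysis in \cite{KST12} treats a direction that depends on the noise
as if it were fixed, and so overlooks a dependence on dimension. We know of no
earlier counterexample for \OP. Theorem~\ref{thm:any} is a version of the known
lower bounds for private selection \cite{BU17,SU17}, proved here for
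completeness.

\section{Preliminaries}
We use the setting of \cite{NRVW20}. Fix $G,D,\tau,\eps>0$ and, unless stated
otherwise, $\delta,\beta\in(0,1)$. All norms are Euclidean. The parameter space
$\W\subset\R^d$ is nonempty, lies in the ball of radius $D$ about the origin,
and is \emph{$\tau$-separated}: $\|v-w\|\ge\tau$ for distinct $v,w\in\W$. In
particular it is finite. A dataset $\DS$ consists of $n$ losses $l:\W\to\R$,
each satisfying $|l(v)-l(w)|\le G\|v-w\|$, and $L(\DS,w)=\sum_{l\in\DS}l(w)$.
Every loss with values in $[0,1]$ qualifies with $G=1/\tau$. Two datasets are
\emph{neighbors} if they differ by the replacement of one loss.

\begin{definition}[Differential privacy; see \cite{DR14}]
An algorithm $\M$ is $(\eps,\delta)$-differentially private if
$\Pr[\M(\DS)\in S]\le e^\eps\Pr[\M(\DS')\in S]+\delta$ for all neighbors
$\DS,\DS'$ and all $S\subseteq\W$.
\end{definition}

\begin{definition}[Accuracy]
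An algorithm $\M$ is an $(\alpha,\beta)$-minimizer if, on each dataset $\DS$,
the inequality $L(\DS,\M(\DS))\le\min_w L(\DS,w)+\alpha n$ holds with
probability at least $1-\beta$.
\end{definition}

\begin{definition}[Normalized oracle]
Let $\pi(w)=\frac1D\big(w,\sqrt{D^2-\|w\|^2}\big)\in\R^{d+1}$. For
$x\in\R^{d+1}$, the oracle $\oracle(\DS,x)$ returns a minimizer over $\W$ of the
\emph{objective} $w\mapsto L(\DS,w)-\ip{x}{\pi(w)}$. It may break ties by any
measurable rule, even one that depends on $\DS$.
\end{definition}

Each $\pi(w)$ is a unit vector whose first $d$ coordinates are $w/D$. Hence for
all $v,w\in\W$,
\begin{equation}\label{eq:sphere}
1-\ip{\pi(v)}{\pi(w)}=\tfrac12\|\pi(v)-\pi(w)\|^2
\ \ge\ \frac{\tau}{2D^2}\,\|v-w\|.
\end{equation}
We use two standard facts about $Z\sim\mathcal N(0,1)$:
$\Pr[|Z|>t]\le e^{-t^2/2}$ for $t\ge0$, and
$\E e^{\lambda Z^2}=(1-2\lambda)^{-1/2}$ for $\lambda<1/2$.

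\section{Objective perturbation with corrected noise}\label{sec:upper}
We analyze \OP{} with its noise level left as a parameter. The choice made in
\cite{NRVW20} is $\sigma=\sigma_0$.

\textbf{The Shift.} Moving the noise in the direction $\pi(w)$ favors $w$ over
every competitor. By \eqref{eq:sphere}, a move of length more than $4K$
outweighs any change to one loss. Privacy then follows if such a move changes
the noise density only slightly. Since the output $w$ depends on the noise, we
need this for all the directions $\pi(w)$ at once.

\medskip
\begin{algorithm}[H]
\KwIn{dataset $\DS$, oracle $\oracle$, noise level $\sigma>0$}
Sample $\eta\sim\mathcal N(0,\sigma^2I_{d+1})$\;
\KwOut{$\oracle(\DS,\eta)$}
\caption{$\OP_\sigma$ \cite{NRVW20}}
\end{algorithm}

\paragraph{Privacy Analysis}
We state the guarantee, then prove it using two lemmas. The first applies to any
noise density.

\begin{theorem}\label{thm:privacy}
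If $\sigma$ satisfies \eqref{eq:new}, then $\OP_\sigma$ is
$(\eps,\delta)$-differentially private. In particular, $\OP_{\sigma_0}$ is
$(\eps,\delta)$-differentially private whenever $\delta\le(e^\eps N)^{-3}$.
\end{theorem}

\begin{lemma}\label{lem:shift}
Let $c>4K$, let $\eta$ have density $p$, and let $A\subseteq\R^{d+1}$ be a
measurable set such that $p(x)\le e^\eps p(x+c\pi(w))$ for all $x\in A$ and all
$w\in\W$. Then $\DS\mapsto\oracle(\DS,\eta)$ is
$(\eps,\Pr[\eta\notin A])$-differentially private.
\end{lemma}

\begin{proof}
Let $\DS'$ be $\DS$ with $l$ replaced by $l'$. Let $E_w$ and $E'_w$ be the sets
of noise vectors that produce the output $w$ on $\DS$ and on $\DS'$. Passing
from $(\DS,x)$ to $(\DS',x+c\pi(w))$ raises the objective at each $v\ne w$,
relative to its value at $w$, by
\[
\big(l'(v)-l'(w)\big)-\big(l(v)-l(w)\big)+c\big(1-\ip{\pi(v)}{\pi(w)}\big)
\ \ge\ \Big(\frac{c\tau}{2D^2}-2G\Big)\|v-w\|\ >\ 0,
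\]
where we used \eqref{eq:sphere}. So if $w$ was a minimizer before, it is the
only minimizer afterwards. Thus $E_w+c\pi(w)\subseteq E'_w$, and
\[
\Pr[\eta\in E_w\cap A]\ \le\ e^\eps\int_{E_w}p(x+c\pi(w))\,dx
\ \le\ e^\eps\Pr[\eta\in E'_w].
\]
Given $S\subseteq\W$, sum over $w\in S$ and add $\Pr[\eta\notin A]$.
\end{proof}

\begin{lemma}\label{lem:tail}
If $\eta\sim\mathcal N(0,\sigma^2I_{d+1})$ and $r\ge0$, then
$\Pr\big[\max_w|\ip{\eta}{\pi(w)}|>r\sigma\big]\le Ne^{-4r^2/9}$.
\end{lemma}

\begin{proof}
A union bound gives $|\W|e^{-r^2/2}$. The maximum is also at most $\|\eta\|$,
and $\E\, e^{4\|\eta\|^2/(9\sigma^2)}=3^{d+1}$, so Markov's inequality gives
$3^{d+1}e^{-4r^2/9}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Put $r=\frac32\sqrt{\ln(N/\delta)}$, $s=\sqrt{r^2+\eps}$ and $c=\sigma\eps/s$.
Since $s<\frac32\sqrt{\ln(N/\delta)+\eps}$, condition \eqref{eq:new} gives
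$c>4K$. Let $A=\{x:\max_w|\ip{x}{\pi(w)}|\le r\sigma\}$, so that
$\Pr[\eta\notin A]\le\delta$ by Lemma~\ref{lem:tail}. For $x\in A$ and $w\in\W$,
the Gaussian density satisfies
\[
\ln\frac{p(x)}{p(x+c\pi(w))}=\frac{2c\ip{x}{\pi(w)}+c^2}{2\sigma^2}
\le\eps\,\frac{2rs+\eps}{2s^2}\le\eps\,\frac{r^2+s^2+\eps}{2s^2}=\eps .
\]
Lemma~\ref{lem:shift} gives the first claim. If $\delta\le(e^\eps N)^{-3}$, then
$36(\ln(N/\delta)+\eps)\le48\ln(1/\delta)$, so $\sigma_0$ satisfies
\eqref{eq:new}.
\end{proof}

The same tail bound gives accuracy.

\begin{theorem}[Utility]\label{thm:utility}
For every $\sigma>0$, $\OP_\sigma$ is an $(\alpha,\beta)$-minimizer with
$\alpha=\frac{3\sigma}{n}\sqrt{\ln(N/\beta)}$. For $\sigma=\sigma_0$ this is at
most the bound stated in \cite[Theorem~5]{NRVW20}, namely
\begin{equation}\label{eq:oldalpha}
\frac{14K\sqrt{2(d+1)\ln(4/\beta)\ln(1/\delta)}}{n\eps}.
\end{equation}
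\end{theorem}

\begin{proof}
If $\hat w$ is the output and $w^*$ minimizes $L(\DS,\cdot)$, then optimality of
$\hat w$ for the objective gives
\begin{equation}\label{eq:excess}
L(\DS,\hat w)-L(\DS,w^*)\le\ip{\eta}{\pi(\hat w)-\pi(w^*)}
\le2\max_w|\ip{\eta}{\pi(w)}|.
\end{equation}
Apply Lemma~\ref{lem:tail} with $r=\frac32\sqrt{\ln(N/\beta)}$. The comparison
with \eqref{eq:oldalpha} amounts to $9\ln(N/\beta)\le8(d+1)\ln(4/\beta)$, which
holds because $3^9\le4^8$ and $9\le8(d+1)$.
\end{proof}

With a different noise distribution, Lemma~\ref{lem:shift} is the entire privacy
proof.

\begin{theorem}[Pure privacy]\label{thm:pure}
Let $\eta\in\R^{d+1}$ have density proportional to $e^{-\eps\|x\|/(5K)}$. Then
$\DS\mapsto\oracle(\DS,\eta)$ is $(\eps,0)$-differentially private, and is an
$(\alpha,\beta)$-minimizer with
$\alpha=\frac{20K}{n\eps}\big(d+1+\ln(1/\beta)\big)$.
\end{theorem}

\begin{proof}
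By the triangle inequality, Lemma~\ref{lem:shift} applies with $c=5K$ and
$A=\R^{d+1}$. Rescaling the integral by a factor of $2$ shows that
$\E\,e^{\eps\|\eta\|/(10K)}=2^{d+1}$. By Markov's inequality,
$\|\eta\|\le\frac{10K}{\eps}(d+1+\ln(1/\beta))$ with probability at least
$1-\beta$. The right side of \eqref{eq:excess} is at most $2\|\eta\|$.
\end{proof}

\subsection{Comparing the proofs}
The argument in \cite{NRVW20} has four parts: almost sure uniqueness of the
minimizer, a shift lemma proved by contradiction, a Gaussian ratio lemma that
invokes \cite{NRW19}, and a chain of integrals that tracks two exceptional sets.
Taking $c$ strictly larger than $4K$ makes the shift itself produce a unique
minimizer. This removes the uniqueness lemma and its null set, and the other
steps become the two displays in Lemma~\ref{lem:shift} and the one in the proof
of Theorem~\ref{thm:privacy}. Compared with \cite{BS25}, who work in the more
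general setting of Gaussian processes, we need no stability theory for such
processes. Gaussianity enters only through the formula for the density and
Lemma~\ref{lem:tail}.

The gap in \cite{NRVW20} is an exchange of quantifiers. Their Lemma~3 fixes $w$
and then discards a set of probability at most $\delta$, on which
$|\ip{\eta}{\pi(w)}|$ is large. Their final computation uses a single such set
for all outputs $w$, and pays $\delta$ only once. But the algorithm favors
exactly those $w$ for which $\ip{\eta}{\pi(w)}$ is large. The factor $N$ in
\eqref{eq:new} pays for one set that works for every $w$.

\section{Lower bounds on noise and error}\label{sec:lower}
We now show that the gap cannot be closed. Let $\W=\{-1,1\}^d$, with losses in
$\{0,1\}$. We may take $\tau=2$, $D=\sqrt d$ and $G=1/2$, so $K=d/4$. The noise
gives a typical coordinate a strong preference for one sign. However, the
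weakest of the $d$ preferences is about $d$ times smaller, and overturning it is
enough to change the parity of the output.

\begin{theorem}[Counterexample]\label{thm:cube}
In this setting, for any $n\ge1$, if $\OP_\sigma$ is
$(\eps,\delta)$-differentially private then
\[
\sigma\ \ge\ \frac32\cdot\frac{K\sqrt d}{\eps+\ln\frac1{1-\delta}}.
\]
Hence for every $\eps>0$ and $\delta\in(0,1)$, the algorithm $\OP_{\sigma_0}$ is
not $(\eps,\delta)$-differentially private once $d$ is large enough.
\end{theorem}

\begin{proof}
Let $S=\{w:\prod_iw_i=1\}$. Let $\DS$ consist of the loss
$\mathbf 1\{w\notin S\}$ and $n-1$ zero losses. Let $\DS'$ have
$\mathbf 1\{w\in S\}$ in place of the first loss.

Here $\pi(w)=(w/\sqrt d,0)$, so the term $-\ip{\eta}{\pi(w)}$ is minimized at
$u=(\operatorname{sign}\eta_i)_{i\le d}$. Its minimum over the points of the
opposite parity is larger by
\[
\Delta=\frac2{\sqrt d}\min_{i\le d}|\eta_i|.
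\]
If $\Delta<1$, the output lies in $S$ on $\DS$ and outside $S$ on $\DS'$. If
$\Delta>1$, the output on both datasets is $u$, which is uniform on $\W$ and
independent of $\Delta$. Writing $q=\Pr[\Delta>1]$, we obtain
\begin{equation}\label{eq:parity}
\Pr[\OP_\sigma(\DS)\in S]=1-\frac q2,\qquad
\Pr[\OP_\sigma(\DS')\in S]=\frac q2.
\end{equation}
Privacy therefore requires $1-\delta\le(1+e^\eps)q/2\le e^\eps q$.

To bound $q$, let $h(t)=\Pr[|Z|>t]$ and let $\varphi$ be the standard normal
density. Since $2\varphi(0)>3/4$, we have
$-h'(t)=2\varphi(0)e^{-t^2/2}\ge\frac34h(t)$ for $t\ge0$. As $h(0)=1$, it follows
that $h(t)\le e^{-3t/4}$. Thus
\begin{equation}\label{eq:q}
q=h\Big(\frac{\sqrt d}{2\sigma}\Big)^{d}
\le\exp\Big(-\frac{3d^{3/2}}{8\sigma}\Big)
=\exp\Big(-\frac{3K\sqrt d}{2\sigma}\Big).
\end{equation}
Combining this with $q\ge(1-\delta)e^{-\eps}$ gives the bound on $\sigma$. The
last claim follows because $\sigma_0/K$ does not depend on $d$.
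\end{proof}

For a concrete violation, take $\eps=1$, $\delta=10^{-6}$, $d=150$ and
$\sigma=\sigma_0$. Then \eqref{eq:q} gives $q\le e^{-0.7}<1/2$. The first
probability in \eqref{eq:parity} exceeds $3/4$ and the second is below $1/4$,
whereas $e/4+10^{-6}<0.68$. As $d\to\infty$ we have $q\to0$, so the output
reveals the changed record almost with certainty. This refutes the general
theorem. It does not decide privacy for narrower classes of losses, such as the
halfspace losses in the experiments of \cite{NRVW20}.

Theorems~\ref{thm:privacy} and~\ref{thm:cube} match on the hypercube. If
$\eps\le1$ and $2^{-d}\le\delta\le\eps/2$, they show that
$\sigma\ge10K\sqrt d/\eps$ is sufficient and that
$\sigma\ge\frac34K\sqrt d/\eps$ is necessary.

One might still hope that some other private algorithm has error
\eqref{eq:oldalpha}. The next result, proved in the Appendix, rules this out.

\begin{theorem}[Error of any private algorithm]\label{thm:any}
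Let $d\ge8$, $0<\eps\le1$, $0\le\delta\le\eps/20$ and $n\ge d/\eps$. There is a
$\frac12$-separated subset $\W$ of the unit ball of $\R^d$ on which every
$(\eps,\delta)$-differentially private $(\alpha,\frac15)$-minimizer for
$\{0,1\}$-valued losses has $\alpha\ge d/(64\eps n)$.
\end{theorem}

In this example $G=2$ and $K=4$. For fixed $\eps$ and $\delta>0$, the bound
\eqref{eq:oldalpha} is therefore unattainable when $d$ is large, and
Theorem~\ref{thm:pure} is optimal up to a constant. We make no claim that the
dependence of the error on $D/\tau$ is optimal.

\appendix
\section{Missing Proof in Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
We use the standard principle that a private algorithm cannot overfit random
data. Let $\W$ be a maximal $\frac12$-separated subset of the unit ball. The
balls of radius $\frac12$ about its points cover the unit ball, so $|\W|\ge2^d$
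by comparing volumes.

Put $m=\lfloor d/4\rfloor\ge d/8$ and $j=\lfloor1/\eps\rfloor\ge1/(2\eps)$. Draw
losses $l_1,\dots,l_m$ with all values $l_i(w)$ independent, equal to $0$ with
probability $1/8$ and to $1$ otherwise. Let $\DS$ contain $j$ copies of each
$l_i$ and $n-mj$ zero losses. Let $\hat w=\M(\DS)$, where $\M$ is the given
algorithm.

Let $\DS_i$ be $\DS$ with the $j$ copies of $l_i$ replaced by zero losses. For
each fixed draw of the losses, applying the definition of privacy $j$ times
gives
\[
\Pr[l_i(\hat w)=0]\le e^{j\eps}\big(\Pr[l_i(\M(\DS_i))=0]+j\delta\big).
\]
Now average over the losses. Since $\M(\DS_i)$ is independent of $l_i$, we get
$\Pr[l_i(\hat w)=0]\le e\,(\frac18+\frac1{20})<\frac12$. Hence
$\E L(\DS,\hat w)\ge mj/2$.

On the other hand, some $w$ has $L(\DS,w)=0$, except with probability
$(1-8^{-m})^{|\W|}\le\exp(-2^{d-3m})\le e^{-4}$. Since $L\le mj$ always, accuracy
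gives
\[
\E L(\DS,\hat w)\le\alpha n+\big(\tfrac15+e^{-4}\big)mj\le\alpha n+mj/4.
\]
Therefore $\alpha n\ge mj/4\ge d/(64\eps)$.
\end{proof}

\end{document}
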